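\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{assu}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pf}{\noindent\textbf{Proof: }}

\begin{document}

\title{\bf The Transformed Central Quantile $\sigma$-Field:\\ Two Transformations Always Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} The transformed central quantile subspace is an intersection of sufficient reductions, taken after one monotone transformation of the predictors has been fixed. We ask what remains when the intersection runs over the transformations as well. We answer this for every regression, with no continuity assumption on the conditional quantile, and for all transformations that give each predictor a continuous positive density on the line. The intersection is generated by four kinds of statistics of suitably transformed predictors: \textit{linear combinations}, \textit{orderings}, \textit{integer parts of differences}, and \textit{trigonometric cross-ratios}. All four occur. It follows that two transformations always attain the intersection, and that all minimal transformed reductions have the same dimension. When the conditional quantile is continuous, one transformation is enough.

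\section{Introduction}

Quantile regression (Koenker and Bassett 1978) describes a response $Y$ through
\[
Q_\tau(Y|X)=\inf\{y:\Pr(Y\le y|X)\ge\tau\},\qquad 0<\tau<1,
\]
where $X$ is a vector of $p$ predictors. For large $p$ one looks for a few linear combinations of $X$ that determine this quantile; see Kong and Xia (2014), Luo et al.\ (2014), and Christou (2020), who called the smallest such subspace the $\tau$th central quantile subspace ($\tau$-CQS). Building on Wang et al.\ (2014), Christou (2019) transformed each predictor monotonically before forming the combinations, and estimated the resulting transformed $\tau$-CQS with normal scores.

Central subspaces exist because, under a condition on the support, the information common to two linear reductions is again a linear reduction (Cook 1998; Yin et al.\ 2008). This settles the matter for one fixed transformation. At the other extreme, Lee et al.\ (2013) allowed all nonlinear reductions and obtained a central $\sigma$-field, which has no particular form. Between the two, Wang et al.\ (2014) noted that the transformation need not be unique. Uniqueness of the transformations in a single additive index is classical in conjoint measurement (Debreu 1960); for ordered categories, see Bouyssou and Marchant (2010). We know of no work that asks \textit{what reductions based on different transformations have in common}. The answer decides whether a best transformation exists, and whether there is a structural dimension that does not depend on the analyst's choice.

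In this paper we classify all such intersections. The conditional quantile is only assumed measurable, so categorical responses are covered. This matters, because the nonlinear statistics already appear for a probit model.

Our proof studies a group generated by flows that act on each coordinate separately, and several ideas come from that subject. We transport vector fields by the group as in Sussmann (1973). We use Lie's classification of finite-dimensional algebras of vector fields on the line, where the cross-ratio is a familiar invariant (Lie and Scheffers 1893). The closest classification is that of Giblin and Markovic (2006), for closed transitive groups of homeomorphisms of one circle that contain a path. Agrachev and Sarychev (2022) showed, for particular smooth systems acting identically on several points of the line or circle, that order is the only invariant. Here the flows are only $C^1$, they may act differently on each of $p$ lines, and invariance holds only almost everywhere. The main task is to find every way in which the lines can be coupled.

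Section 2 reviews the transformed $\tau$-CQS and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

\section{The Transformed $\tau$th Central Quantile Subspace}

Let $F_j$ be the distribution function of $X_j$, and let $Z$ be the vector of normal scores $Z_j=\Phi^{-1}\{F_j(X_j)\}$. The following is our only assumption on the law of $(Y,X)$.

\begin{assu}\label{A}
Each $F_j$ is continuous, and $Z$ has a density that is positive almost everywhere on $\R^p$.
\end{assu}

It holds when $Z$ is a nondegenerate Gaussian vector, as in Christou (2019). All $\sigma$-fields are augmented by the null sets, so $\sigma(X)=\sigma(Z)$.

A \textit{scale} is a map $g(z)=(g_1(z_1),\dots,g_p(z_p))^\top$ in which each $g_j$ is a $C^1$ diffeomorphism of $\R$ onto $\R$. The variables $g_j(Z_j)$ are exactly the monotone transforms of $X_j$ that have a continuous positive density on $\R$. They include normal, logistic and $t$ scores, and also $X_j$ itself if it has such a density.

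For a scale $g$ and a matrix $T$ with $p$ rows, the \textit{reduction} $(g,T)$ has \textit{dimension} $\rank T$ and carries the information
\[
\F(g,T)=\sigma\{T^\top g(Z)\}.
\]
We compare reductions by inclusion of these $\sigma$-fields. A reduction is \textit{sufficient} at level $\tau$ if
\begin{equation}\label{suff}
Y\indep Q_\tau(Y|X)\mid T^\top g(Z).
\end{equation}
By Lemma \ref{L0}, this says that $Q_\tau(Y|X)$ is $\F(g,T)$-measurable. For fixed $g$, the transformed $\tau$-CQS is the intersection of the column spaces of all $T$ that satisfy (\ref{suff}).

Call $X_j$ \textit{relevant} if $Q_\tau(Y|X)$ is not almost surely a function of the other predictors, and let $s_\tau$ be the number of relevant predictors.

\section{The Transformed $\tau$th Central Quantile $\sigma$-Field}

Subspaces that belong to different scales cannot be meaningfully intersected, but their $\sigma$-fields can. We define the \textit{transformed $\tau$th central quantile $\sigma$-field} by
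\[
\C_\tau=\bigcap\{\F(g,T): (g,T)\text{ is sufficient at level }\tau\}.
\]
The quantile $Q_\tau(Y|X)$ is $\C_\tau$-measurable.

To describe $\C_\tau$, take a scale $u$ and put $U=u(Z)$. Partition $\{1,\dots,p\}$ into a possibly empty set $J_0$ and $m\ge0$ \textit{blocks} $J_1,\dots,J_m$, each with at least two elements. A \textit{normal form} is a statistic $R$ that consists of $A^\top U_{J_0}$, for some matrix $A$, together with one of the following for each block $J$:
\begin{enumerate}
\item[(O)] the ordering, $I(U_i<U_k)$ for $i,k\in J$;
\item[(I)] the integer parts $\lfloor U_i-U_k\rfloor$ for $i,k\in J$;
\item[(C)] for $|J|\ge4$, the integer parts and the cross-ratios
\begin{equation}\label{cr}
\frac{\sin\pi(U_i-U_k)\,\sin\pi(U_j-U_l)}{\sin\pi(U_i-U_l)\,\sin\pi(U_j-U_k)},\qquad i,j,k,l\in J\text{ distinct}.
\end{equation}
\end{enumerate}

\begin{thm}\label{T1}
Under Assumption \ref{A}, the following are equivalent for a $\sigma$-field $\C$.
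\begin{enumerate}
\item[(i)] $\C$ is the intersection of a nonempty family of $\sigma$-fields $\F(g,T)$.
\item[(ii)] $\C=\sigma(R)$ for a normal form $R$.
\item[(iii)] $\C=\F(g,T)\cap\F(h,T)$ for two scales $g,h$ and one matrix $T$.
\end{enumerate}
\end{thm}

\pf See Appendix \ref{P1}.

\medskip
The classification determines how the sufficient reductions of any regression are arranged.

\begin{thm}\label{T2}
Let Assumption \ref{A} hold and fix $\tau\in(0,1)$. Let $R$ be a normal form that generates $\C_\tau$, and put
\[
d_\tau=\rank A+\sum_{b=1}^m(|J_b|-1).
\]
\begin{enumerate}
\item[(a)] $\C_\tau$ is the intersection of two sufficient reductions of dimension $d_\tau$.
\item[(b)] Every sufficient reduction has dimension at least $d_\tau$. If its dimension is larger, it strictly contains a sufficient reduction of dimension $d_\tau$.
\item[(c)] Some sufficient reduction is contained in all the others if and only if $m=0$.
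\item[(d)] If $Q_\tau(Y|X)$ is almost surely equal to a continuous function of $Z$, then $m=0$.
\end{enumerate}
\end{thm}

\pf See Appendix \ref{P2}.

\begin{rmk}\label{R1}
By (b), all minimal sufficient reductions have dimension $d_\tau$, even when no smallest one exists. At most $2d_\tau$ predictors lie in blocks. If $d_\tau=1$ and $m\ge1$, then $R$ involves only two predictors. Hence a single-index quantile with at least three relevant predictors has a smallest reduction, whatever its link function.
\end{rmk}

The structure also shows that two unrelated scales cannot both be economical.

\begin{cor}\label{C1}
Under Assumption \ref{A}, let $(g,T)$ and $(\tilde g,\tilde T)$ be sufficient at level $\tau$, and put $\theta_j=\tilde g_j\circ g_j^{-1}$. Suppose that $\theta_j$ is not affine for any relevant $j$. Suppose also that either $m=0$, or no two distinct relevant $j,k$ satisfy an identity $\theta_k(\alpha x+\beta)=\alpha'\theta_j(x)+\beta'$ with $\alpha\alpha'\neq0$. Then
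\[
\rank T+\rank\tilde T\ \ge\ s_\tau+d_\tau .
\]
\end{cor}

\pf See Appendix \ref{P2}.

\begin{rmk}
The proofs use only that sufficiency means measurability of given functions of $X$. They apply equally to a set of quantile levels, to the conditional mean, and to the whole conditional distribution.
\end{rmk}

\section{Examples}

Throughout, $\varepsilon$ is standard normal and independent of $X$, and $z_\tau=\Phi^{-1}(\tau)$. If $Q_\tau(Y|X)$ generates $\sigma(R)$ for a normal form $R$, then $\C_\tau=\sigma(R)$, because the two reductions in Theorem \ref{T1}(iii) are sufficient.

\medskip
\noindent\textbf{Example 1:} Let $Y=I(Z_1-Z_2+\varepsilon>0)$. With $U_1=Z_1+z_\tau$ and $U_2=Z_2$, we have $Q_\tau(Y|X)=I(U_2<U_1)$, a block of type (O). The index $w(U_1)-w(U_2)$ is sufficient for every diffeomorphism $w$, and no smallest reduction exists. If $Z_3$ is added to the probit index, a smallest reduction does exist, by Remark \ref{R1}.

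\medskip
\noindent\textbf{Example 2:} For the rounded response $Y=\lfloor Z_1-Z_2+\varepsilon\rfloor$, we have $Q_\tau(Y|X)=\lfloor U_1-U_2\rfloor$ almost surely, a block of type (I). In general, let $R$ be any normal form and $\zeta$ a real-valued Borel injection. Then $Y=\zeta(R)+\varepsilon$ has $\C_\tau=\sigma(R)$ for all $\tau$. So every normal form arises from a regression.

\medskip
\noindent\textbf{Example 3:} Suppose that the predictors have continuous positive densities on $\R$, that none is normal, and that the quantile is continuous. By Corollary \ref{C1}, the dimensions of the linear $\tau$-CQS and of the normal-score $\tau$-CQS sum to at least $s_\tau+d_\tau$. If either is one-dimensional, the other achieves nothing beyond discarding irrelevant predictors.

\medskip
\noindent\textbf{Example 4:} The requirement that scales map onto $\R$ cannot be dropped. Let $X_1,X_2,X_3$ be independent lognormal variables and $Y=(X_1-X_2)X_3+\varepsilon$. Allow all $C^1$ transformations $f_j$ on $(0,\infty)$ with nonvanishing derivative. Both
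\[
(X_1-X_2,\ X_3)\qquad\text{and}\qquad(\log X_1+\log X_3,\ \log X_2+\log X_3)
\]
are sufficient. If $T^\top f(X)$ is a function of each, its derivative vanishes along $(1,1,0)$ and $(x_1,x_2,-x_3)$, so $\rank T\le1$. If it is sufficient, then every $v\in\ker T^\top$ satisfies
\[
\{v_1/f_1'(x_1)-v_2/f_2'(x_2)\}\,x_3+(x_1-x_2)\,v_3/f_3'(x_3)=0 .
\]
Setting $x_1=x_2$ shows that $v_1=0$ forces $v_2=0$, and then $v_3=0$. So $\rank T\ge2$. In this larger class, even a polynomial quantile may have no smallest reduction.

\section{Discussion}

Linear reductions are closed under intersection and transformed reductions are not. Closing them adds orderings, integer parts and cross-ratios, and nothing else. These statistics can prevent a best transformation from existing, but they leave a well-defined dimension $d_\tau$, and they disappear when the quantile is continuous. In that case $\C_\tau=\sigma(A^\top U)$ is a unique target for methods that learn the transformation from the response.

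Our results concern the population, and we propose no estimator. They do not cover transformations with restricted range or critical points, such as the exponential or the cube of a normal predictor. Example 4 shows that restricted ranges lead to a different answer.

\appendix

\section{Notation and Conventions}

\begin{enumerate}
\item[N1] For a scale $g$ and $v\in\R^p$, the \textit{flow} $[g,v]$ is $\phi_t(x)=g^{-1}\{g(x)+tv\}$. It is $C^1$ in $(t,x)$, and its components $\phi_t^j$ are increasing. Its \textit{field} is $a=(a_1,\dots,a_p)$, where $a_j=v_j/g_j'$, and $a_j$ determines $\phi^j_t$. The flow \textit{moves} $j$ if $v_j\ne0$. In that case $a_j$ has no zeros and $\int dx/|a_j(x)|$ diverges at both ends of $\R$.

\item[N2] Changing coordinates by a scale preserves null sets and the classes of scales and flows. We do so freely.

\item[N3] The map $x\mapsto\tan\pi x$ identifies $\R/\Z$ with the projective line. Let $M$ be the group of all lifts to $\R$ of elements of $\mathrm{PSL}_2(\R)$. Its members are increasing and commute with $x\mapsto x+1$, so they preserve $\lfloor x-y\rfloor$. They also preserve (\ref{cr}), which is the ordinary cross-ratio of the tangents. The Lie algebra of $M$ is
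\[
\mathfrak s=\operatorname{span}\{1,\cos2\pi x,\sin2\pi x\}\cong\mathfrak{sl}_2(\R),\qquad [a,b]=ab'-a'b .
\]
We use three standard facts: $\mathfrak s$ is simple; each two-dimensional subalgebra is $\{a:a(y)=0\}$ for some $y$; and $\mathrm{PSL}_2(\R)$ is transitive on triples of distinct points with a given cyclic order.

\item[N4] For a normal form, let $T_0$ be a matrix such that $T_0^\top x$ lists $A^\top x_{J_0}$ and all differences $x_i-x_k$ within blocks. Its rank is $\rank A+\sum_b(|J_b|-1)$, and
\[
V_0:=\ker T_0^\top=\ker A^\top\oplus\R\mathbf 1_{J_1}\oplus\dots\oplus\R\mathbf 1_{J_m}.
\]
\end{enumerate}

\section{Proof of Main Results}

\subsection{Some Lemmas}

\begin{lemma}\label{L0}
(a) The reduction $(g,T)$ is sufficient if and only if $Q=Q_\tau(Y|X)$ is $\F(g,T)$-measurable.

(b) For a Borel set $E$, the event $\{Z\in E\}$ lies in $\F(g,T)$ if and only if $\phi_t(E)=E$ up to a null set for every $t$ and every flow $[g,v]$ with $v\in\ker T^\top$.
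\end{lemma}

\pf (a) Write $\F=\F(g,T)$. Under (\ref{suff}),
\[
\Pr(Y\le y|\F)=E\{\Pr(Y\le y|X)\mid \F,Q\}.
\]
Since $\{Q\le y\}=\{\Pr(Y\le y|X)\ge\tau\}$, the right side is almost surely at least $\tau$ on $\{Q\le y\}$ and less than $\tau$ elsewhere. Hence $\{Q\le y\}\in\F$. The converse is immediate.

(b) In the coordinates $g(z)$, the flows are the translations by $\ker T^\top$. The claim follows from Assumption \ref{A} and Fubini's theorem. \hfill$\square$

\medskip
Fix a nonempty family of reductions. Let $G$ be the group generated by their flows $[g,v]$, $v\in\ker T^\top$. By Lemma \ref{L0}(b), the intersection of the family corresponds to the sets that each element of $G$ leaves invariant up to a null set.

Call the $G$-conjugates of these flows, and their fields, \textit{basic}. Let $L$ be the linear span of the basic fields, and let $L_j=\{a_j:a\in L\}$. Define linear functionals on $L$ by
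\[
e_{j,x}(a)=a_j(x).
\]
Each $\psi\in G$ acts bijectively on $L$ by $(\psi_*a)_j(\psi^j(x))=(\psi^j)'(x)\,a_j(x)$. Therefore
\begin{equation}\label{inv}
(e_{j_i,x_i})_i\text{ is linearly dependent}\iff(e_{j_i,\psi^{j_i}(x_i)})_i\text{ is linearly dependent}.
\end{equation}
A change of coordinates multiplies each functional by a nonzero number.

A \textit{time coordinate} on the $j$th line is a coordinate in which some basic flow acts as $x\mapsto x+t$. One exists whenever $L_j\ne\{0\}$. In it, $L_j$ is translation invariant and contains the constant $1$.

\begin{lemma}\label{L1}
Let $L_j\neq\{0\}$. In a time coordinate, exactly one of the following holds.
\begin{enumerate}
\item[(a)] $L_j$ consists of the constants.
\item[(b)] $L_j=\operatorname{span}\{1,\cos\lambda x,\sin\lambda x\}$ for some $\lambda>0$.
\item[(c)] For every $r$ there is $\delta>0$ such that $e_{j,x_1},\dots,e_{j,x_r}$ are independent whenever $x_1,\dots,x_r$ are distinct points in an interval of length $\delta$.
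\end{enumerate}
\end{lemma}

\pf The cases have dimensions $1$, $3$ and $\infty$, so they exclude each other. Suppose that (c) fails for some $r$. By translation invariance, there are distinct $x_1,\dots,x_r$, arbitrarily close to $0$, at which the values of all $f\in L_j$ obey a common nontrivial linear relation. The same relations hold on the translation-invariant space $H$ spanned by the convolutions $f*\rho$, for $f\in L_j$ and $\rho\in C_c^\infty$.

For $f_1,\dots,f_r\in H$, the ratio $\det(f_k(x_i))/\prod_{i<l}(x_l-x_i)$ tends to a fixed nonzero multiple of their Wronskian at $0$. All these Wronskians thus vanish, and the vectors $(f(0),\dots,f^{(r-1)}(0))$, $f\in H$, lie in a hyperplane. By translation, $H$ satisfies a nontrivial linear differential equation with constant coefficients. The solution space is finite-dimensional, hence closed under pointwise limits, and so it contains $L_j$.

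Thus $L_j$ is a space of analytic functions, of finite dimension $n$, and is closed under differentiation. By the Cayley--Hamilton theorem, it is the full solution space of a constant-coefficient equation of order $n$. If $a$ is basic with flow $\phi_t$, and $b\in L$, then
\begin{equation}\label{br}
\frac{d}{dt}\Big|_{t=0}\{(\phi_{-t})_*b\}_j=a_jb_j'-a_j'b_j .
\end{equation}
So $L_j$ is a Lie algebra.

We now follow Lie's argument. Let $n\ge2$. Then $L_j$ contains functions that vanish at $0$ to exact orders $n-2$ and $n-1$. Their bracket has exact order $2n-4$, which must be at most $n-1$. Hence $n\le3$.

If $n=2$, the equation is $f''=\mu f'$, which gives $f'''=\mu^2f'$. If $n=3$, it is $f'''=\mu f''+\kappa f'$. Take the solutions with initial values $(f,f',f'')(0)=(0,1,0)$ and $(0,0,1)$. Their bracket $w$ has $w'(0)=0$, $w''(0)=1$ and $w'''(0)=2\mu$, so $\mu=0$. In both cases $f'''=\kappa f'$ on $L_j$, with $\kappa\ge0$ if $n=2$.

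Some basic field has a nonconstant component $a_j$, which has no zeros. If $\kappa=0$, it is a polynomial of degree two. If $\kappa>0$, it grows exponentially at one end. Both contradict the divergence in N1. So $\kappa<0$ and $n=3$, which is (b). \hfill$\square$

\medskip
Call $j$ \textit{flat} if $\dim L_j\le1$, \textit{projective} in case (b), and \textit{free} in case (c).

\begin{lemma}\label{L2}
The non-flat $j$ can be divided into classes, and given time coordinates, with the following properties.
\begin{enumerate}
\item[(a)] For each class $J$ and each $a\in L$, the components $a_j$, $j\in J$, equal one function $a_J$.
\item[(b)] The group $P_J$ of common periods of the functions $a_J$ is $\{0\}$ or $\Z$. For a projective class, these functions form $\mathfrak s$.
\item[(c)] For $j\in J$, the functional $e_{k,y}$ is a nonzero multiple of $e_{j,x}$ if and only if $k\in J$ and $x-y\in P_J$.
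\end{enumerate}
\end{lemma}

\pf Let $j$ be non-flat, and suppose that $e_{k,y}$ is a nonzero multiple of $e_{j,x}$. A basic flow that moves $j$ then moves $k$. Use its time coordinates on the two lines, with origins $x$ and $y$. By (\ref{inv}), $e_{j,t}$ and $e_{k,t}$ are proportional for all $t$. Both take the value $1$ on the field of this flow, so they are equal. Thus $a_j=a_k$ for all $a\in L$.

In particular, $k$ is non-flat, and every point of line $j$ has such a partner on line $k$. The existence of partners is therefore an equivalence relation on the non-flat coordinates. In each class, fix one line, one origin on it and one basic flow that moves it, and choose partner origins on the other lines. This gives (a).

The group $P_J$ is a proper closed subgroup of $\R$, so rescaling time gives (b). For $j,k\in J$, proportionality of $e_{j,x}$ and $e_{k,y}$ means $a_J(x)=a_J(y)$ for all $a\in L$. By translation invariance, this means $x-y\in P_J$. \hfill$\square$

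\medskip
The next lemma is the key step. It shows that a free coordinate can be tied to only one other coordinate at a time.

\begin{lemma}\label{L3}
Let $e_i=e_{j_i,x_i}$, $i=0,\dots,n$, be a minimal linearly dependent family, with $j_0$ free. Then $n=1$.
\end{lemma}

\pf Since $e_0\ne0$, we have $n\ge1$. Suppose that $n\ge2$. Then $e_0=\sum_{i\ge1}\lambda_ie_i$ with all $\lambda_i\neq0$, and $e_1,\dots,e_n$ are independent. Choose basic fields $a^1,\dots,a^n$ for which the matrix $(e_i(a^l))_{i,l\ge1}$ is invertible. Let $\Psi_t\in G$ be the composition of their flows at times $t=(t_1,\dots,t_n)$.

By the inverse function theorem, the points $(\Psi_t^{j_i}(x_i))_{i=0}^n$, for small $t$, form a $C^1$ graph $y_0=f(y_1,\dots,y_n)$. The partial derivatives of $f$ at $(x_1,\dots,x_n)$ are the $\lambda_i$. By (\ref{inv}), every point of the graph gives a minimal dependent family.

Freeze $y_i=x_i$ for $i\ge3$ and write $f(y_1,y_2)$. Let $k$ be the local inverse of $f(\cdot,x_2)$, and put
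\[
\chi_y(s)=f(k(s),y)
\]
for $s$ near $x_0$ and $y$ near $x_2$. Minimal dependence gives
\begin{align*}
e_{j_1,k(s)}&\in\operatorname{span}\{e_{j_0,s},\,e_2,\dots,e_n\},\\
e_{j_0,\chi_y(s)}&\in\operatorname{span}\{e_{j_1,k(s)},\,e_{j_2,y},\,e_3,\dots,e_n\}.
\end{align*}
Let $s_0=x_0$ and $s_{l+1}=\chi_y(s_l)$. By induction, $e_{j_0,s_0},\dots,e_{j_0,s_{n+1}}$ all lie in
\[
\operatorname{span}\{e_0,e_2,\dots,e_n,e_{j_2,y}\},
\]
which has dimension at most $n+1$. So these $n+2$ functionals are dependent.

Now $\chi_{x_2}$ is the identity and $\lambda_2\ne0$. Hence, for $y\ne x_2$ close to $x_2$, the difference $\chi_y(s)-s$ has a fixed nonzero sign on a fixed neighborhood of $x_0$. The points $s_0,\dots,s_{n+1}$ are then well defined and distinct, and they tend to $x_0$ as $y\to x_2$. This contradicts Lemma \ref{L1}(c) with $r=n+2$. \hfill$\square$

\medskip
Let $J_0$ be the set of flat $j$, with time coordinates wherever $L_j\neq\{0\}$. For $a\in L$, the vector $a_{J_0}$ is constant. These vectors form a subspace $N$ of $\R^{J_0}$.

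\begin{lemma}\label{L4}
Let $x\in\R^p$ satisfy $x_i-x_k\notin P_J$ for every class $J$ and all distinct $i,k\in J$. Then
\[
\{a(x):a\in L\}=N\ \oplus\bigoplus_{J\ \mathrm{free}}\R^J\ \oplus\bigoplus_{J\ \mathrm{projective}}\{(b(x_j))_{j\in J}:b\in\mathfrak s\}.
\]
\end{lemma}

\pf By Lemmas \ref{L2}(c) and \ref{L3}, no minimal dependent subfamily of $(e_{j,x_j})_{j=1}^p$ involves a free $j$. So every linear relation among these functionals has coefficient zero at each free $j$. The free coordinates of $a(x)$ can therefore be prescribed independently of the others.

For the others we use the usual argument for Goursat's lemma. Let $K$ be the projection of $L$ to the flat and projective coordinates. It is finite-dimensional, and by (\ref{br}) it is a Lie algebra. Let $I_0$ be the kernel of $a\mapsto a_{J_0}$ on $K$. For a projective class $J$, let $I_J$ be the kernel of the surjection $\pi_J:K\to\mathfrak s$, $a\mapsto a_J$.

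Different classes have different kernels. Indeed, if $I_J=I_{J'}$, then $a_J\mapsto a_{J'}$ is an automorphism of $\mathfrak s$. By N3, it maps $\{b:b(0)=0\}$ onto $\{b:b(y)=0\}$ for some $y$. So $e_{j,0}$ and $e_{k,y}$ are proportional for $j\in J$ and $k\in J'$, and $J=J'$.

Fix $J$. For $J'\ne J$, the ideals $I_J$ and $I_{J'}$ are distinct and have the same codimension. So $\pi_J(I_{J'})$ is a nonzero ideal, and it equals $\mathfrak s$. Also $I_0\supseteq[K,K]$, so $\pi_J(I_0)=\mathfrak s$. The iterated bracket of $I_0$ and all $I_{J'}$, $J'\neq J$, lies in each of these ideals. It still maps onto $\mathfrak s$, since $[\mathfrak s,\mathfrak s]=\mathfrak s$. Thus $K$ contains the copy of $\mathfrak s$ supported on $J$ alone, and $K$ is the direct sum of $N$ and these copies. \hfill$\square$

\subsection{Proof of Theorem \ref{T1}}\label{P1}

\noindent\textit{(i) implies (ii).} Let $U$ be the predictor in the coordinates just constructed, and let the columns of $A$ be a basis of $N^\perp$. Give type (O) to the classes with $P_J=\{0\}$, type (C) to the projective classes with at least four elements, and type (I) to the rest. A one-element class contributes nothing, and at the end it is moved into $J_0$ with a zero row in $A$. This defines a normal form $R$.

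A basic flow translates $x_{J_0}$ along $N$. On a class, it applies the same increasing map to each coordinate. That map commutes with $x\mapsto x+1$ if $P_J=\Z$, and it lies in $M$ if the class is projective. So $G$ preserves $R$, and $\sigma(R)\subseteq\C$.

For the converse, let $E$ be a Borel set that each element of $G$ leaves invariant up to a null set. The points allowed in Lemma \ref{L4} have full measure. Fixing all orderings and integer parts in $R$ divides them into countably many open convex \textit{cells}, each preserved by $G$. On a cell, introduce coordinates $(\xi,\eta)$ as follows.
\begin{itemize}
\item $\xi$ consists of the projection of $x_{J_0}$ on $N$, the first three coordinates of each class of type (C), and all coordinates of the other classes.
\item $\eta$ consists of $A^\top x_{J_0}$ and, for each further coordinate of a class of type (C), one cross-ratio of it with the first three.
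\end{itemize}

We claim that $(\xi,\eta)$ maps the cell diffeomorphically onto a product $D\times B$ of open sets, with $D$ convex. The cell is a product over $J_0$ and the classes, so only a class of type (C) needs attention. Label its first three coordinates $1,2,3$. Given these, each further $x_l$ lies in a known interval of length one, and its cross-ratio is a nonconstant M\"obius function of $\tan\pi x_l$. So the map is an injective local diffeomorphism.

Next, two triples $x,x'$ whose differences have the same integer parts have the same cyclic order modulo $1$. Some element of $M$ therefore sends $x_1$ to $x_1'$, and $x_2,x_3$ to $x_2',x_3'$ modulo $1$. Since it preserves integer parts, it sends $x$ to $x'$. It also preserves the cell and the cross-ratios. Hence the range of $\eta$ does not depend on the triple, which proves the claim.

The group $G$ preserves $\eta$. By Lemma \ref{L4}, at any point $(\xi_0,\eta_0)$ of the cell there are basic fields whose $\xi$-components form a basis of the $\xi$-space. Let $\Psi_t$ be the composition of their flows, and write $\Psi_t(\xi,\eta)=(\xi',\eta)$. The map
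\[
(t,\xi,\eta)\mapsto(\xi',\xi,\eta)
\]
is a $C^1$ diffeomorphism near $(0,\xi_0,\eta_0)$, so it preserves null sets there. By Fubini's theorem, $1_E\{\Psi_t(\xi,\eta)\}=1_E(\xi,\eta)$ for almost all $(t,\xi,\eta)$. Hence $1_E(\xi',\eta)=1_E(\xi,\eta)$ for almost all $(\xi',\xi,\eta)$ near $(\xi_0,\xi_0,\eta_0)$.

The distributional $\xi$-gradient of $1_E$ thus vanishes on all of $D\times B$. Since $D$ is convex, $1_E$ is almost everywhere a function of $\eta$ on the cell. Both the cell and $\eta$ are determined by $R$, so $\C\subseteq\sigma(R)$.

\medskip
\noindent\textit{(ii) implies (iii).} Work in the coordinates $U$ of the normal form. Let $g$ be the identity and $T=T_0$. Let $h_j$ be the identity for $j\in J_0$. For $j$ in a block, let $h_j(x)=\int_0^x dy/b(y)$, where
\[
b(y)=2+e^{-y^2},\qquad 3+\cos2\pi y+\cos4\pi y,\qquad 2+\cos2\pi y
\]
for types (O), (I) and (C), respectively.

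Apply the first part of the proof to these two reductions. The group $G$ is generated by the translations along $\ker A^\top$ and, on each block separately, by the diagonal flows of $1$ and $b$. So the coordinates in $J_0$ are flat, $N=\ker A^\top$, the classes are the blocks, and the present coordinates are common time coordinates.

For type (O), $b$ has no period, so $P_J=\{0\}$. For type (I), all fields are $1$-periodic and $b$ has least period $1$, so $P_J=\Z$. This class is free, because $b$ is not of the form in Lemma \ref{L1}(b). For type (C), all flows lie in $M$, so the class is projective with $P_J=\Z$. The intersection is therefore $\sigma(R)$.

Finally, (iii) trivially implies (i). \hfill$\square$

\subsection{Proof of Theorem \ref{T2} and Corollary \ref{C1}}\label{P2}

Work in the coordinates $U$ of $R$. Let $S$ consist of the elements of the blocks and of those $j\in J_0$ whose row $A_j$ is nonzero. Then $S$ is the set of relevant predictors. Indeed, if $j\notin S$, then $R$ does not involve $U_j$, so neither does the quantile. If $j$ is irrelevant, then dropping $U_j$ is a sufficient reduction, so $R$ is almost surely a function of the other coordinates and $j\notin S$.

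\medskip
\noindent\textit{Part (a).} The two reductions constructed in Appendix \ref{P1} have dimension $\rank T_0=d_\tau$. They contain $\C_\tau$, so they are sufficient.

\medskip
\noindent\textit{Part (b).} Let $(g,T)$ be sufficient and $V=\ker T^\top$. For $v\in V$, the flow $\phi_t=[g,v]$, with field $a$, preserves $R$ almost everywhere. This has two consequences.
\begin{enumerate}
\item By continuity, the flow preserves $A^\top x_{J_0}$ everywhere, so $\sum_{j\in J_0}A_ja_j(x_j)=0$ for all $x$. Hence $a_j$ is constant for $j\in S\cap J_0$. If the flow moves such a $j$, then $g_j$ is affine.
\item For $i,k$ in a block, the flow preserves $\{x_i<x_k\}$ up to a null set, so $\phi^i_t=\phi_t^k$. Hence it moves all elements of the block or none. If it moves them, the functions $g_k/v_k$ differ by constants.
\end{enumerate}

Define a scale $h$ as follows. For $j\notin S$, let $h_j=g_j$. If a block $J$ is moved by some $v\in V$, fix such a $v$ and some $i\in J$, and let $h_j=g_i/v_i$ for all $j\in J$. Let every other $h_j$ be the identity.

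The flows $[h,v']$, $v'\in V_0$, preserve $R$ almost everywhere. On $J_0$ they preserve $A^\top x_{J_0}$. On a moved block they agree, up to a change of speed, with the chosen flow $[g,v]$. On any other block they are common translations. So $\C_\tau\subseteq\F(h,T_0)$, and $(h,T_0)$ is sufficient.

Whenever some $v\in V$ moves $j$, we have $h_j=c_jg_j+\text{constant}$ with $c_j\ne0$. Put $c_j=1$ for the other $j$, and write $cv=(c_jv_j)_j$. Then $[g,v]=[h,cv]$ for all $v\in V$, and the two consequences above give
\begin{equation}\label{cV}
cV\subseteq V_0 .
\end{equation}
Therefore $\rank T\ge d_\tau$ and $\F(h,T_0)\subseteq\F(g,T)$. Both $\sigma$-fields are generated by linear functions of $h(U)$, with kernels $V_0$ and $cV$. So the inclusion is strict if $\rank T>d_\tau$.

\medskip
\noindent\textit{Parts (c) and (d).} We first show that a continuous function $q$, with $q(U)$ measurable for $\sigma(R)$, does not depend on the coordinates of any block $J$. Let $\psi\in M$ be the lift of $y\mapsto y+1$, where $y=\tan\pi x$, that fixes $\Z+\frac12$. Applying $\psi$ to all coordinates in $J$ preserves $R$, whatever the type of the block. It thus preserves $q$ almost everywhere, and by continuity everywhere.

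For every $x$, the iterates $\psi^n(x)$ converge to a point of $\Z+\frac12$. So, with the coordinates outside $J$ held fixed, every value of $q$ on $\R^J$ is attained on the countable set $(\Z+\frac12)^J$. A continuous function on $\R^J$ with countable range is constant.

If the quantile is continuous, it follows that no element of a block is relevant. Since the blocks lie in $S$, we get $m=0$, which is (d). If $(g,T)$ is contained in all sufficient reductions, then $\F(g,T)=\C_\tau$. The same argument, applied to the components of $T^\top g$, again gives $m=0$. Conversely, if $m=0$, then $\C_\tau=\sigma(A^\top U)$ is itself a reduction. This proves (c).

\medskip
\noindent\textit{Corollary \ref{C1}.} Let $V=\ker T^\top$ and $\tilde V=\ker\tilde T^\top$. No $j\in S$ is moved by flows of both reductions. If $j\in J_0$ were, then $g_j$ and $\tilde g_j$ would be affine, and so would $\theta_j$. If $j$ were in a block with another element $k$, then $g_k=\alpha g_j+\beta$ and $\tilde g_k=\alpha'\tilde g_j+\beta'$, which gives the excluded identity.

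By (\ref{cV}), the projections of $cV$ and $\tilde c\tilde V$ to $\R^S$ lie in the projection of $V_0$, which has dimension $s_\tau-d_\tau$. They have disjoint supports, so their dimensions $r$ and $\tilde r$ satisfy $r+\tilde r\le s_\tau-d_\tau$. Since $\rank T\ge s_\tau-r$ and $\rank\tilde T\ge s_\tau-\tilde r$, the result follows. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AS} Agrachev, A. and Sarychev, A. (2022) Control on the manifolds of mappings with a view to the deep learning. \emph{Journal of Dynamical and Control Systems} 28, 989--1008.

\bibitem{BM} Bouyssou, D. and Marchant, T. (2010) Additive conjoint measurement with ordered categories. \emph{European Journal of Operational Research} 203, 195--204.

\bibitem{C19} Christou, E. (2019) Transformed central quantile subspace. arXiv:1906.00696.

\bibitem{C20} Christou, E. (2020) Central quantile subspace. \emph{Statistics and Computing} 30, 677--695.

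\bibitem{Cook} Cook, R. D. (1998) \emph{Regression Graphics}. Wiley, New York.

\bibitem{Debreu} Debreu, G. (1960) Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences}, 16--26. Stanford University Press.

\bibitem{GM} Giblin, J. and Markovic, V. (2006) Classification of continuously transitive circle groups. \emph{Geometry \& Topology} 10, 1319--1346.

\bibitem{KB} Koenker, R. and Bassett, G. (1978) Regression quantiles. \emph{Econometrica} 46, 33--50.

\bibitem{KX} Kong, E. and Xia, Y. (2014) An adaptive composite quantile approach to dimension reduction. \emph{The Annals of Statistics} 42, 1657--1688.

\bibitem{LLC} Lee, K.-Y., Li, B. and Chiaromonte, F. (2013) A general theory for nonlinear sufficient dimension reduction: formulation and estimation. \emph{The Annals of Statistics} 41, 221--249.

\bibitem{LS} Lie, S. and Scheffers, G. (1893) \emph{Vorlesungen \"uber continuierliche Gruppen}. Teubner, Leipzig.

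\bibitem{LLY} Luo, W., Li, B. and Yin, X. (2014) On efficient dimension reduction with respect to a statistical functional of interest. \emph{The Annals of Statistics} 42, 382--412.

\bibitem{Suss} Sussmann, H. J. (1973) Orbits of families of vector fields and integrability of distributions. \emph{Transactions of the American Mathematical Society} 180, 171--188.

\bibitem{Wang} Wang, T., Guo, X., Zhu, L. and Xu, P. (2014) Transformed sufficient dimension reduction. \emph{Biometrika} 101, 815--829.

\bibitem{YLC} Yin, X., Li, B. and Cook, R. D. (2008) Successive direction extraction for estimating the central subspace in a multiple-index regression. \emph{Journal of Multivariate Analysis} 99, 1733--1757.

\end{thebibliography}
\end{document}
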